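# Scenario-independent Iteration Bounds for Path Following on Well-posed, Nondegenerate Two-stage Stochastic Linear Programs with Full Random Recourse

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The standard iteration bounds of interior point methods for a two-stage stochastic linear program with $N$ scenarios grow at least like $\sqrt N$. We remove this growth for sampled problems whose first-stage feasible set is a polytope, and whose recourse problems have bounded data and keep a positive distance from ill-posedness. The feasible long-step primal-dual method, with probability weights, reduces the duality gap from $\varepsilon_0$ to $\varepsilon$ in $O(\log^4(2+\min\{N,1/\varepsilon\})\log(\varepsilon_0/\varepsilon))$ iterations in two settings. In the first, the recourse costs and right-hand sides have bounded conditional densities, and the first-stage cost and right-hand side carry Gaussian perturbations. The bound then fails with probability at most $\delta$, and its constant is polynomial in the size of one scenario, the density bound, the inverse distance to ill-posedness and $1/\delta$. In the second, the problem is fixed, locally strongly convex and strictly complementary, and the recourse right-hand side has bounded conditional densities. The bound then holds with probability tending to one. Both results follow from a componentwise stability estimate for the Newton system. Finally, we give an example without strict complementarity in which path following in the same neighbourhood needs $\Omega(\sqrt{N/\log N})$ steps to reach accuracy $1/N$.

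**KEYWORDS**

stochastic programming; full random recourse; distance to ill-posedness; quantitative stability; interior point method; empirical approximation

## 1. Introduction

Stochastic programs with recourse model decisions that are taken before some data are observed and are corrected afterwards [1]. They are usually solved through a sample average approximation (SAA), which is a large linear program with one block per scenario. Interior point methods suit this structure, because a Newton step costs time linear in the number of scenarios [2,3]. The observed number of steps stays modest even for extremely large scenario sets [4]. In this paper we give conditions under which that number is bounded independently of the number of scenarios.

We consider the problem

$$\min_{x\in X}\ F(x):=c^Tx+\mathbb E[\Phi(x,\xi)],\qquad X=\{x\in\mathbb R^n:Ax\le b\},\tag{1}$$

where $A\in\mathbb R^{k\times n}$ and

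$$\Phi(x,\xi)=\inf\{q(\xi)^Ty:\ W(\xi)y+T(\xi)x=h(\xi),\ y\in\mathbb R^m_+\}.\tag{2}$$

Problem (2) has $r$ equations, and all four of its coefficients may be random. Given scenarios $(W_i,T_i,h_i,q_i)$, $i=1,\dots,N$, with recourse functions $\Phi_i$, the SAA problem is

$$\min_{x\in X}\ G(x):=c^Tx+\frac1N\sum_{i=1}^N\Phi_i(x).\tag{3}$$

The stability of (1) under a change of distribution is well studied; see Rachev and Römisch [5] and, for random recourse, Römisch and Wets [6]. Jiang and Chen [7] assumed that (2) has a positive distance to ill-posedness in the sense of Renegar [8]. They derived stability estimates and SAA rates, and asked how stability results could lead to efficient algorithms. Their hypothesis and their question are our starting point.

For a linear program with $M$ nonnegative variables, short-step path following needs $O(\sqrt M\log(\varepsilon_0/\varepsilon))$ iterations, and the long-step method needs $O(M\log(\varepsilon_0/\varepsilon))$ [9–11]. Here $M$ is proportional to $N$. In general so is the rank that replaces $M$ in the bound of Lee and Sidford [12]. Zhao [13] obtained bounds of order $\sqrt N$ and $N$ for barrier decomposition. Some power of $M$ is unavoidable in the worst case for a large class of methods [14], and the average-case and smoothed analyses in [15,16] retain the factor $\sqrt M$. For quantile regression, a special recourse problem, the probabilistic bound of Portnoy and Koenker [17] also grows like a power of $N$.

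Two works are closest to ours. Mizuno, Todd and Ye [10] predicted a factor $\log M$ for the long-step method, from a heuristic that treats the subspace in each Newton step as random. Mehrotra and Özevin [18] bounded the first-stage iterations of a weighted barrier decomposition method independently of $N$, under a probabilistic self-concordance hypothesis. Cutting plane methods in the variable $x$ also have iteration counts free of $N$, but they solve all the recourse problems in every iteration.

We count single Newton steps of the usual long-step method, and we make assumptions only on the problem and its data. Under a well-posedness condition (Assumption 3.1), we establish the iteration bound

$$\Big\lceil C\,\big(1+\log(1+\min\{N,1/\varepsilon\})\big)^4\,\log(\varepsilon_0/\varepsilon)\Big\rceil,\qquad 0<\varepsilon<\varepsilon_0,\tag{4}$$

with $C$ independent of $N$, in two situations.

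* The entries of $h_i$ and $q_i$ have bounded conditional densities, and $(b,c)$ carries a Gaussian perturbation. Then (4) fails with probability at most $\delta$, and $C$ is polynomial in the problem parameters and $1/\delta$ (Theorem 4.2).
* Problem (1) is fixed, locally strongly convex and strictly complementary, and the entries of $h$ have bounded conditional densities. Then (4) holds with probability tending to one (Theorem 4.3).

Strict complementarity cannot be dropped from the second statement. Without it, the classical factor $\sqrt N$ can be necessary, up to a logarithm, for every path in the neighbourhood that the method uses (Theorem 4.4).

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathbb B$ for the closed unit ball, and $e_l$ for a coordinate vector. The rows of $A$ are $a_j^T$, and $z_j(x)=b_j-a_j^Tx$. The matrix $A_J$ consists of the rows indexed by $J$, and $A_J^+$ is its pseudoinverse. For a vector $y$ we put $Y=\operatorname{diag}(y)$. Finally,

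$$\nu=k+m,\qquad \tau=\frac{1+\log N}{N}.$$

Section 2 studies a single parametric linear program. Section 3 proves the stability estimate for the Newton system and deduces (4) from three deterministic conditions. Section 4 verifies these conditions for empirical approximations and proves the lower bound. Section 5 concludes.

## 2. Prerequisites from parametric linear programs

Consider the primal and dual problems

$$V(g)=\min\{q^Ty:Wy=g,\ y\ge0\},\qquad \max\{g^T\pi:W^T\pi\le q\}.\tag{5}$$

Put $\Upsilon=(W,g,q)$ and $\|\Upsilon\|=\max\{\|W\|,\|g\|,\|q\|\}$. Let $\kappa(\Upsilon)$ be the distance from $\Upsilon$ to the data for which one of the two problems is infeasible. We use the following known estimates.

**Lemma 2.1** ([8]; see also [7, Propositions 2.2 and 2.4]). *If $\kappa(\Upsilon)>0$, then $|V(g)|\le\|q\|\|g\|/\kappa(\Upsilon)$, and every dual feasible $\pi$ satisfies $\|\pi\|\le\max\{\|q\|,-g^T\pi\}/\kappa(\Upsilon)$.*

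From now on, $\kappa\in(0,1]$ is a given number and $L=6/\kappa^2$.

**Lemma 2.2.** *Let $\|\Upsilon\|\le1$ and $\kappa(\Upsilon)\ge\kappa$.*

(i) *If $\|g'-g\|\le\kappa/2$, then $V(g')$ is finite and all dual solutions for $g'$ lie in $L\mathbb B$.*

(ii) *The matrix $W$ has full row rank and $\|W^+\|\le1/\kappa$.*

**Proof.** Part (i) follows from Lemma 2.1, since $\kappa(W,g',q)\ge\kappa/2$ and $\|g'\|\le3/2$.

For (ii), suppose that $\|W^Ta\|<\kappa$ for a unit vector $a$. The matrix $W-aa^TW$ is at distance less than $\kappa$ from $W$, and its range is orthogonal to $a$. An arbitrarily small change of $g$ then makes the primal problem infeasible, a contradiction. $\square$

**Definition 2.3.** The *linearity radius* $R(g)$ is the supremum of all $t\ge0$ such that a single vector $\pi$ is dual optimal for every right-hand side in $g+t\mathbb B$. We put $R(g)=0$ if there is no dual solution for $g$.

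Clearly $R(g')\ge R(g)-\|g-g'\|$. On the open ball of radius $R(g)$ about $g$ the function $V$ is linear, so the dual solution is unique and constant there. The next result shows that the same radius controls approximately central points.

**Proposition 2.4.** *Let $\|\Upsilon\|\le1$, $\kappa(\Upsilon)\ge\kappa$ and $\gamma\in(0,1)$. Let $y>0$ and $\pi$ be feasible in (5), put $s=q-W^T\pi$, and suppose that $\gamma\mu\le y_js_j\le\mu/\gamma$ for all $j$ and some $\mu>0$. There is a number $C$, polynomial in $m$, $1/\kappa$ and $1/\gamma$, such that the following hold.*

(i) *If $\mu\le1$, every dual solution $\pi^*$ satisfies $\|\pi-\pi^*\|\le C\min\{1,\mu/R(g)\}$.*

(ii) *For every $d\in\mathbb R^r$, the least norm solution of $WYu=d$ satisfies*
$$\|u\|\le C\min\{1+1/\mu,\ 1/R(g)\}\,\|d\|.$$

**Proof.** We have $y^Ts\le m\mu/\gamma$ and $-g^T\pi=y^Ts-q^Ty\le y^Ts+1/\kappa$. Lemma 2.1 gives $\|\pi\|,\|s\|\le C(1+\mu)$. Hence $1/y_j\le s_j/(\gamma\mu)\le C(1+1/\mu)$. Together with Lemma 2.2, this proves the bounds that do not involve $R(g)$.

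Now let $0<t<R(g)$ and $\|d\|=1$. Since $\pi^*$ is optimal for $g+td$,

$$t(\pi-\pi^*)^Td\le(\pi^*-\pi)^Tg\le q^Ty-\pi^Tg=y^Ts .$$

Thus $t\|\pi-\pi^*\|\le y^Ts$. Let $y'$ be a primal solution for $g+td$. Then

$$s^Ty'=(\pi^*-\pi)^T(g+td)\le2y^Ts .$$

The vector $u=Y^{-1}(y'-y)/t$ solves $WYu=d$, and

$$\gamma\mu\|u\|_1\le\frac1t\sum_js_j|y_j'-y_j|\le\frac{3y^Ts}{t}.$$

Letting $t\uparrow R(g)$ completes the proof. $\square$

We next show that the linearity radius is rarely small, although $V$ may have exponentially many pieces. The idea that a random right-hand side makes the edges of a polyhedron long comes from Kelner and Spielman [19]; see also [20]. We apply it to the dual polyhedron.

**Theorem 2.5.** *Let $(W,g,q)$ be random. Suppose that each entry of $g$ and of $q$ has, conditionally on all other entries of $(W,g,q)$, a density bounded by $\phi\ge1$. Let $\mathcal A$ be the event that $\|W\|\le1$ and that the dual solution set is nonempty and contained in $L\mathbb B$. Then*

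$$\mathbb P(\mathcal A,\ R(g)<t)\le\beta t\quad\text{for all }t>0,\tag{6}$$

*with $\beta=32r^2m\phi^2L$. If only the entries of $g$ satisfy the density assumption, then (6) holds with $\beta=2^{m+1}r^{3/2}\phi$.*

**Proof.** We condition on $W$ and assume $\|W\|\le1$. Denote its columns by $W_j$. For $S\subseteq\{1,\dots,m\}$ put $\Pi_S=\{\pi:W_j^T\pi\le q_j,\ j\in S\}$.

Fix a coordinate $l$. Call a one-dimensional face *steep* if its unit direction $d$ has $|d_l|\ge1/\sqrt r$. Let $g[\theta]$ be $g$ with its $l$-th entry replaced by $\theta$. Let $\Theta_l(S)$ be the set of $\theta$ for which the face of $\Pi_S$ maximizing $g[\theta]^T\pi$ is one-dimensional, is steep, and meets $L\mathbb B$. This set is a function of the data other than $g_l$. A steep face determines $\theta$ through $g[\theta]^Td=0$, so $|\Theta_l(S)|\le2^m$. We write $\Theta_l$ when $S=\{1,\dots,m\}$.

*Step 1: reduction to counting.* Almost surely, no $g[\theta]$ has an optimal face of dimension two or more. Indeed, the direction space of such a face contains a nonzero vector with $l$-th entry zero, and $g$ must be orthogonal to it. Such vectors can be chosen from a finite list determined by $W$.

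Suppose that $\mathcal A$ holds and $R(g)<t$. Choose an optimal vertex $\pi^*$. It is optimal for $g'$ exactly when $g'^Td\le0$ for all unit edge directions $d$ at $\pi^*$. Hence the largest $\rho$ for which $\pi^*$ is optimal at all $2r$ points $g\pm\rho e_l$ is

$$\rho=\min_d\frac{-g^Td}{\|d\|_\infty}.$$

The convex hull of these points contains $g+(\rho/\sqrt r)\mathbb B$, so $\rho<\sqrt r\,t$. Take a minimizing $d$ and an index $l$ with $|d_l|=\|d\|_\infty$. The edge with direction $d$ is steep, contains $\pi^*$, and is optimal for one of $g\pm\rho e_l$. Therefore $g_l$ lies within $\sqrt r\,t$ of $\Theta_l$. The density bound for $g_l$ gives

$$\mathbb P(\mathcal A,\ R(g)<t)\le2\sqrt r\,t\phi\sum_{l=1}^r\mathbb E|\Theta_l|.\tag{7}$$

This already proves the last assertion.

*Step 2: long faces.* Put $\lambda=1/(2m\phi)$. A counted face of length at least $\lambda$ contains a segment of length $\lambda$ inside $2L\mathbb B$. The $l$-th coordinates of this segment fill an interval of length at least $\lambda/\sqrt r$. If $\theta<\theta'$, any corresponding maximizers satisfy $\pi_l\le\pi_l'$. So these intervals have disjoint interiors, and there are at most $4L\sqrt r/\lambda$ of them.

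*Step 3: short faces.* Let $[\pi,\pi']$ be a counted face of length less than $\lambda$, with $\pi_l<\pi'_l$ and parameter $\theta$. Some constraint $j\in S$ is tight at $\pi'$ and has $W_j^T(\pi'-\pi)>0$. Consequently

$$0<q_j-W_j^T\pi<\lambda .\tag{8}$$

The polyhedra $\Pi_S$ and $\Pi_{S\setminus\{j\}}$ coincide near $\pi$. Hence $\theta\in\Theta_l(S\setminus\{j\})$, and $\pi$ is the point with the least $l$-th coordinate in the corresponding face of $\Pi_{S\setminus\{j\}}$. These faces and points do not depend on $q_j$. For each of them, (8) has conditional probability at most $\phi\lambda$.

With $Z=\max_S\mathbb E|\Theta_l(S)|$, Steps 2 and 3 yield $Z\le4L\sqrt r/\lambda+m\phi\lambda Z$. Thus $Z\le16m\phi L\sqrt r$. Substituting this in (7) proves (6). $\square$

## 3. Stability of Newton directions for two-stage programs with full random recourse

This section is deterministic. Put $\Upsilon_i(x)=(W_i,h_i-T_ix,q_i)$, and let $R_i(x)$ be the corresponding linearity radius.

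**Assumption 3.1.**

(A1) The rows of $A$ are unit vectors, $\|c\|\le1$, and $X$ contains a ball of radius $\kappa$ and is contained in $\mathbb B$.

(A2) For all $i$ and all $x\in X$, we have $\|T_i\|\le1$, $\|\Upsilon_i(x)\|\le1$ and $\kappa(\Upsilon_i(x))\ge\kappa$.

The norm bounds are normalizations. If $X$ is a full-dimensional polytope and $\xi$ has compact support, then [7, Assumption 3.2] implies Assumption 3.1 after rescaling, with $\kappa$ independent of the sample. Assumption 3.1 forces $n<k$ and $r\le m$. By Lemma 2.2, each $\Phi_i$ is $L$-Lipschitz on $X+(\kappa/2)\mathbb B$.

We now describe the method. A *strictly feasible point* consists of $x$, vectors $\pi_1,\dots,\pi_N$, and positive vectors $y_i,s_i$ ($0\le i\le N$) with

$$\begin{aligned}&Ax+y_0=b,&&T_ix+W_iy_i=h_i\quad(i\ge1),\\ &c+A^Ts_0=\frac1N\sum_{i\ge1}T_i^T\pi_i,\qquad&&W_i^T\pi_i+s_i=q_i\quad(i\ge1).\end{aligned}\tag{9}$$

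Put $p_0=1$ and $p_i=1/N$ for $i\ge1$. The duality gap is an affine function of the point, and it equals

$$\nu\mu:=\sum_{i\ge0}p_i\,y_i^Ts_i .$$

Fix $\gamma,\sigma\in(0,1)$. The wide neighbourhood $\mathcal N(\gamma)$, in the symmetric form of [21], consists of the strictly feasible points with

$$\gamma\le w_{ij}:=y_{ij}s_{ij}/\mu\le1/\gamma\quad\text{for all }i\ge0\text{ and all }j.$$

Given a vector $\rho=(\rho_{ij})$, the Newton system is

$$\begin{aligned}&A\Delta x+\Delta y_0=0,&&T_i\Delta x+W_i\Delta y_i=0\quad(i\ge1),\\ &A^T\Delta s_0=\frac1N\sum_{i\ge1}T_i^T\Delta\pi_i,\qquad&&W_i^T\Delta\pi_i+\Delta s_i=0\quad(i\ge1),\\ &u+v=\rho,&&u_{ij}:=\Delta y_{ij}/y_{ij},\quad v_{ij}:=\Delta s_{ij}/s_{ij}.\end{aligned}\tag{10}$$

It has a unique solution, because $A$ has full column rank and each $W_i$ has full row rank. Block elimination finds it in $O(N\nu^3)$ operations.

The *long-step method* starts in $\mathcal N(\gamma)$. In each iteration it solves (10) with $\rho_{ij}=\sigma/w_{ij}-1$, and takes the longest step $\alpha\le1$ along which the point stays in $\mathcal N(\gamma)$.

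**Remark 1.** The weights $p_i$ are the probabilities of the nodes of the scenario tree. Equivalently, one may place a copy of $Ax\le b$ in every scenario, as in split-variable formulations [3], and start the unweighted method with equal multipliers on all copies. Our results concern this formulation.

**Definition 3.2.** Let $K\ge1$. Problem (3) is *$K$-regular* if it has a solution $x^*$, with active set $J=\{j:z_j(x^*)=0\}$, such that:

(R1) $\#\{i:R_i(x)\le t\}\le KNt$ for all $x\in X$ and $t\ge\tau$;

(R2) $G(x)-G(x^*)\ge\|x-x^*\|^2/K$ for all $x\in X$ with $\|x-x^*\|\ge K\tau$;

(R3) $z_j(x^*)\ge1/K$ for $j\notin J$; $\;G(x)-G(x^*)\ge z_j(x)/K$ for $j\in J$ and $x\in X$; and $\|A_J^+\|\le K$.

For the rest of this section, Assumption 3.1 holds and (3) is $K$-regular. The letters $C,C_1,C_2$ denote numbers bounded by polynomials in $\nu$, $1/\kappa$ and $K$, with coefficients depending only on $\gamma$ and $\sigma$. The value of $C$ may change from line to line. At a point of $\mathcal N(\gamma)$ we put

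$$\eta=\max\{\mu,\tau\},\qquad \ell=1+\log(1+1/\eta).$$

By (R1), the scenarios with $t<R_i(x)\le2t$, where $t\ge\tau$, contribute at most $2K$ to the average of $1/R_i(x)$. Those with $R_i(x)>1$ contribute at most $1$. Summing over dyadic values of $t$ gives

$$\frac1N\sum_{i:\,R_i(x)>\eta}\frac1{R_i(x)}\le C\ell .\tag{11}$$

Let $Q$ be the orthogonal projector onto $\ker A_J$. Quadratic growth alone would give $\|x-x^*\|\le C\sqrt\eta$. We need the following nearly linear bound.

**Lemma 3.3.** *There is $C_1\ge K$ such that every point of $\mathcal N(\gamma)$ with $\eta\le1/C_1$ satisfies*

$$\|x-x^*\|\le C_1\eta\ell,\qquad y_{0j}\le C_1\mu\ \ (j\in J),\qquad y_{0j}\ge\frac1{2K}\ \ (j\notin J).$$

**Proof.** Weak duality gives $G(x)-G(x^*)\le\nu\mu$. By (R2), $\|x-x^*\|\le\max\{K\tau,\sqrt{K\nu\mu}\}$, which is at most $1/(2K)$ if $C_1$ is large enough. The bounds on $y_0$ now follow from (R3).

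Put $\bar x=x^*+Q(x-x^*)$. Then $\bar x\in X$, and

$$\|x-\bar x\|=\|A_J^+A_J(x-x^*)\|\le C\mu .$$

Let $\bar\pi_i$ be a dual solution of scenario $i$ at $\bar x$. If $R_i(x)>\max\{\eta,\|x-\bar x\|\}$, then $\bar\pi_i$ is also optimal at $x$, and Proposition 2.4 gives $\|\pi_i-\bar\pi_i\|\le C\mu/R_i(x)$. By (R1) there are at most $CN\eta$ other scenarios, and each of them has $\|\pi_i-\bar\pi_i\|\le C$. Hence (11) gives

$$\frac1N\sum_{i\ge1}\|\pi_i-\bar\pi_i\|\le C\eta\ell .$$

By (9), a subgradient of $G$ at $\bar x$ is

$$c-\frac1N\sum_{i\ge1}T_i^T\bar\pi_i=-A^Ts_0+\frac1N\sum_{i\ge1}T_i^T(\pi_i-\bar\pi_i).$$

We have $A_J(\bar x-x^*)=0$, and $s_{0j}\le2K\mu/\gamma$ for $j\notin J$. The subgradient inequality therefore yields

$$G(\bar x)-G(x^*)\le C\eta\ell\,\|\bar x-x^*\|.$$

By (R2), $\|\bar x-x^*\|\le C\eta\ell$, and the lemma follows. $\square$

The next theorem is our main estimate. It bounds the relative change of every primal and dual variable by the largest relative change in the complementarity products. The usual Euclidean argument gives the same bound with $\sqrt N$ in place of $\ell^2$.

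**Theorem 3.4.** *Let Assumption 3.1 hold and let (3) be $K$-regular. At every point of $\mathcal N(\gamma)$ and for every $\rho$, the solution of (10) satisfies*

$$\max\{\|u\|_\infty,\|v\|_\infty\}\le C\ell^2\|\rho\|_\infty .$$

**Proof.** We may assume $\|\rho\|_\infty=1$, and it suffices to bound $u$. On block $i$ we use the inner product $\langle a,a'\rangle_i=\sum_jw_{ij}a_ja'_j$ and its norm $|\cdot|_i$.

*Step 1: reduction to the first stage.* For $d\in\mathbb R^n$ put $M_0d=-Y_0^{-1}Ad$. For $i\ge1$, let $M_id$ be the solution of $W_iY_ia=-T_id$ with least $|a|_i$. These maps are linear, and Proposition 2.4 gives

$$|M_id|_i\le C\min\{1+1/\mu,\ 1/R_i(x)\}\,\|d\|\qquad(i\ge1).\tag{12}$$

Write $u_i=M_i\Delta x+\zeta_i$. Then $\zeta_0=0$, and $\zeta_i\in\ker(W_iY_i)$ for $i\ge1$. This kernel is orthogonal to the range of $M_i$. It is also orthogonal to $v_i$, because $\mu\langle a,v_i\rangle_i=-(W_iY_ia)^T\Delta\pi_i$. Hence $|\zeta_i|_i^2=\langle\zeta_i,\rho_i\rangle_i$, so that $|\zeta_i|_i\le C$. It remains to bound $M_i\Delta x$.

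By (10), for every $d$,

$$\mu\sum_{i\ge0}p_i\langle M_id,v_i\rangle_i=-d^TA^T\Delta s_0+\frac1N\sum_{i\ge1}d^TT_i^T\Delta\pi_i=0 .\tag{13}$$

Substituting $v_i=\rho_i-M_i\Delta x-\zeta_i$, we obtain

$$\sum_{i\ge0}p_i\langle M_id,M_i\Delta x\rangle_i=\sum_{i\ge0}p_i\langle M_id,\rho_i\rangle_i\qquad(d\in\mathbb R^n).\tag{14}$$

The choice $d=\Delta x$ gives $\sum_ip_i|M_i\Delta x|_i^2\le C$. In particular $\|u_0\|\le C$. If $\Delta x\ne0$, both points $x\pm\Delta x/\|u_0\|_\infty$ lie in $X\subseteq\mathbb B$, so $\|\Delta x\|\le C$. With (12) we conclude that

$$|M_i\Delta x|_i\le C\min\{1+1/\mu,\ \sqrt N\}\qquad(i\ge1).\tag{15}$$

Put $D=C_1\eta\ell$, so that $D\ge K\tau$ and $D\ge\eta$. Since $\eta\ell\le2\sqrt\eta$ for $\eta\le1$, there is $C_2\ge C_1$ such that $D\le1/K$ whenever $\eta\le1/C_2$. If $\eta>1/C_2$, then $1/\mu\le C_2$ or $\sqrt N\le2/\tau\le2C_2$, and (15) proves the theorem. From now on $\eta\le1/C_2$, so Lemma 3.3 applies.

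*Step 2: the component normal to the optimal face.* Write $\Delta x=d+d'$ with $d=Q\Delta x$. For $j\in J$ we have $|a_j^T\Delta x|=y_{0j}|u_{0j}|\le C\mu$. Hence $\|d'\|=\|A_J^+A_J\Delta x\|\le C\mu$, and (12) gives $|M_id'|_i\le C$ for $i\ge1$.

The vector $M_0d$ vanishes on $J$, so Lemma 3.3 gives $|M_0d|_0\le C\|d\|\le C$. Thus also $|M_0d'|_0=|u_0-M_0d|_0\le C$. It remains to bound $M_id$, and we may assume $d\ne0$.

*Step 3: an energy estimate.* Define

$$I=\{i\ge1:R_i(x)\le3D\},\qquad S=\frac1N\sum_{i\in I}|M_id|_i,\qquad E=\sum_{i\ge0}p_i|M_id|_i^2 .$$

By (14), $E=\sum_ip_i\langle M_id,\rho_i-M_id'\rangle_i\le C\sum_ip_i|M_id|_i$. We estimate the scenarios outside $I$ by (11) and (12). We estimate $S$ by the Cauchy–Schwarz inequality and (R1). This gives

$$E\le C(S+\ell\|d\|),\qquad S\le\sqrt{3KDE}.\tag{16}$$

*Step 4: the scenarios in $I$ account for the growth of $G$.* We claim that

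$$\|d\|\le CS.\tag{17}$$

The points $x^\pm=x^*\pm Dd/\|d\|$ lie in $X$, and $\|x^\pm-x\|\le2D$. Let $\pi_i^\pm$ be dual solutions at $x^\pm$, with slacks $s_i^\pm=q_i-W_i^T\pi_i^\pm\ge0$. By (R2) and the subgradient inequality,

$$\frac{D^2}K\le G(x^\pm)-G(x^*)\le\pm\frac D{\|d\|}\Big(c-\frac1N\sum_{i\ge1}T_i^T\pi_i^\pm\Big)^Td .$$

We add the two inequalities. Since $\pi_i^+=\pi_i^-$ for $i\notin I$, and $T_id=-W_iY_iM_id$, we obtain

$$\frac{2D\|d\|}K\le\frac1N\sum_{i\in I}(s_i^--s_i^+)^TY_iM_id\le\frac1N\sum_{i\in I}\|M_id\|_\infty\;y_i^T(s_i^++s_i^-).\tag{18}$$

Weak duality gives $q_i^Ty_i\le\Phi_i(x)+y_i^Ts_i$. Therefore

$$y_i^Ts_i^\pm=q_i^Ty_i-\Phi_i(x^\pm)-(\pi_i^\pm)^TT_i(x^\pm-x)\le y_i^Ts_i+2L\|x^\pm-x\|\le CD .$$

Inserting this in (18) proves (17).

*Step 5: conclusion.* By (16) and (17), $E\le C\ell\sqrt{DE}$. Hence

$$E\le C\ell^2D\le C\ell^3\eta,\qquad \|d\|\le C\sqrt{DE}\le C\ell^2\eta .$$

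If $\mu\ge\tau$, then $\eta=\mu$, and (12) gives $|M_id|_i\le C\|d\|/\mu\le C\ell^2$. If $\mu<\tau$, then $\eta=\tau$ and $N\tau=1+\log N\le4\ell$, so $|M_id|_i^2\le NE\le C\ell^4$. $\square$

**Theorem 3.5.** *Let Assumption 3.1 hold and let (3) be $K$-regular. From any point of $\mathcal N(\gamma)$ with duality gap $\varepsilon_0$, the long-step method reaches a gap of at most $\varepsilon$ within the number of iterations in (4). The constant $C$ is polynomial in $\nu$, $1/\kappa$ and $K$.*

**Proof.** The method uses a vector $\rho$ with $\|\rho\|_\infty\le1/\gamma$. By Theorem 3.4, $\|u\|_\infty,\|v\|_\infty\le U$, where $U=C\ell^2\ge1$. After a step of length $\alpha$, the complementarity products are

$$\mu\big((1-\alpha)w_{ij}+\alpha\sigma+\alpha^2w_{ij}u_{ij}v_{ij}\big).\tag{19}$$

By (13) and the orthogonality of $\zeta_i$ and $v_i$, we have $\sum_ip_i\langle u_i,v_i\rangle_i=0$. So $\mu$ becomes $\mu(\alpha)=(1-\alpha+\alpha\sigma)\mu$.

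Let $\alpha\le\bar\alpha:=\sigma\gamma(1-\gamma)/U^2$. Then the variables remain positive, and $\alpha^2w_{ij}|u_{ij}v_{ij}|\le\alpha\sigma(1-\gamma)$. Hence (19) lies between $\gamma\mu(\alpha)$ and $\mu(\alpha)/\gamma$. Each iteration therefore multiplies the gap by at most $1-(1-\sigma)\bar\alpha$. As long as the gap exceeds $\varepsilon$, we have $1/\eta\le\min\{N,\nu/\varepsilon\}$, and (4) follows. $\square$

**Remark 2.** A starting point can also be found in a number of steps independent of $N$, if the centre of the ball in (A1) is known. Take $x$ to be this centre and put $s_{0j}=1/y_{0j}$. Centre each scenario separately, so that all products $y_{ij}s_{ij}$ lie in $[1-\theta,1+\theta]$. The resulting point satisfies (9) for some cost $c^0$ with $\|c^0\|\le C$.

Move the cost from $c^0$ to $c$ in increments $\Delta c$ of norm at most $\theta$, each time taking a full Newton step towards products equal to one. An increment adds $-d^T\Delta c/\mu$ to the right-hand side of (14). Step 1, which does not use regularity, then gives $\|u\|_\infty,\|v\|_\infty\le C\theta$. The new products differ from one by at most $C\theta^2$. With $\theta$ inverse polynomially small, at most $C$ steps give a point of $\mathcal N(\gamma)$ with gap at most $2\nu$.

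**Remark 3.** Theorem 3.5 also holds for the one-sided step rule of [9,11], which enforces only $w_{ij}\ge\gamma$, provided $\sigma>1/4$. Indeed, $u_{ij}v_{ij}\le\rho_{ij}^2/4$, so (19) is at most $\mu[(1-\alpha)w_{ij}+\alpha(\sigma+w_{ij}/4+1/(4\gamma))]$. Hence every step preserves the bound $w_{ij}\le\Gamma:=(1+1/\gamma)/(\sigma-1/4)$, and Theorem 3.4 applies in $\mathcal N(1/\Gamma)$.

## 4. Empirical approximation

We now verify regularity for sampled problems. We say that an entry of a scenario is *$\phi$-diffuse* if, conditionally on all other entries of that scenario, it has a density bounded by $\phi\ge1$. If the entries of $h_i$ are $\phi$-diffuse, then $\Upsilon_i(x)$ satisfies (6) for each fixed $x$. If those of $q_i$ are also $\phi$-diffuse, it does so with the polynomial value of $\beta$.

**Lemma 4.1.** *Let the scenarios be independent, and let $\Upsilon_i(x)$ satisfy (6) for every $i$ and every $x\in\mathbb B$. Let $\delta\in(0,1)$. Outside an event of probability at most $\delta/N$, Assumption 3.1 implies (R1) with $K=O(\beta+n\log(2/\kappa)+\log(2/\delta))$.*

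**Proof.** Take a net of $\mathbb B$ with mesh $\kappa/(2N)$ and at most $(5N/\kappa)^n$ points. Take also the levels $t'=2^a\tau\le4$, $a=0,1,\dots$, of which there are at most $3N$. For a net point $x'$ and a level $t'$, count the scenarios for which $\Upsilon_i(x')$ satisfies $\mathcal A$ and $R_i(x')<t'$.

This count is a sum of independent indicators with mean at most $\beta Nt'$. For $B\ge6\beta$, Chernoff's inequality shows that it exceeds $BNt'$ with probability at most $2^{-BNt'}\le2^{-B(1+\log N)}$. For some $B$ of the stated order, the union of these events has probability at most $\delta/N$.

Suppose that none of them occurs and that Assumption 3.1 holds. Given $x\in X$ and $t\in[\tau,1]$, choose a nearest net point $x'$ and a level $t'\in[2t,4t)$. By Lemma 2.2, every $\Upsilon_i(x')$ satisfies $\mathcal A$. Moreover, $R_i(x)\le t$ implies $R_i(x')<t'$. Hence there are at most $4BNt$ such scenarios. For $t>1$, (R1) is trivial. $\square$

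In our first main result, no growth or complementarity condition is assumed. The scenarios need not be identically distributed, and the matrices $W_i,T_i$ may have any distribution.

**Theorem 4.2.** *Let the scenarios be independent, and let all entries of $h_i$ and $q_i$ be $\phi$-diffuse. Let $A$ be fixed. Let the entries of $b$ and $c$ be independent Gaussian variables with arbitrary means and variance $\phi^{-2}$, independent of the scenarios. For $\delta\in(0,1)$ there is a number $K$, polynomial in $\nu$, $\phi$, $1/\kappa$ and $1/\delta$, such that for every $N$,*

$$\mathbb P\big(\text{Assumption 3.1 holds and (3) is not }K\text{-regular}\big)\le\delta .$$

*Consequently, outside an event of probability at most $\delta$, Assumption 3.1 implies the iteration bound (4) for all starting points in $\mathcal N(\gamma)$ and all $\varepsilon$, with $C$ polynomial in the same four quantities.*

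**Proof.** Theorem 2.5 and Lemma 4.1 give (R1) outside an event of probability at most $\delta/2$. We turn to (R2) and (R3). Qualitative versions of such properties hold generically [22]. The arguments for (b) and (c) below are in the spirit of [23].

Let $K_1\ge1$ be a number to be chosen, and put $t=\kappa/(24LK_1^3)$. For each $b'\in\{b,b+te_1,\dots,b+te_k\}$ consider

$$\min\{G(x):Ax\le b',\ \|x\|\le2\},\tag{20}$$

where $G$ may take the value $+\infty$. We need only consider outcomes in which all recourse duals are feasible and (20) has a finite value. This restriction does not involve $c$. We estimate the probability that one of the following properties fails.

(a) Problem (20) has a unique solution $x(b')$, and $G(x)-G(x(b'))\ge\|x-x(b')\|^2/K_1$ on its feasible set.

(b) No slack $b_j'-a_j^Tx(b')$ lies in $(0,1/K_1)$.

(c) If $z_j(x(b))=0$, then $G(x)-G(x(b))\ge z_j(x)/K_1$ on the feasible set for $b'=b$.

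*Property (a).* The value $\psi(c)$ of (20) is concave and $2$-Lipschitz in $c$. On each line parallel to $e_l$, its negative second derivative is a measure of mass at most $4$. Let $H>0$. By the Hardy–Littlewood maximal inequality, outside a subset of the line of length $O(1/H)$, this measure gives mass at most $H\theta$ to $[c_l-\theta,c_l+\theta]$ for every $\theta>0$. Hence, except with probability $O(n\phi/H)$, all partial derivatives exist at $c$ and

$$\psi(c+\theta e_l)\ge\psi(c)+\theta\,\partial_l\psi(c)-H\theta^2/2\qquad\text{for all }\theta\in\mathbb R\text{ and all }l .$$

Every solution of (20) is a supergradient of $\psi$, so the solution is unique and equals $\nabla\psi(c)$. For $d\in\mathbb R^n$ and feasible $x$, concavity gives

$$G(x)+d^Tx\ge\psi(c+d)\ge\frac1n\sum_l\psi(c+nd_le_l)\ge\psi(c)+d^Tx(b')-\frac{nH}2\|d\|^2 .$$

The choices $d=(x(b')-x)/(nH)$ and $H=K_1/(2n)$ prove (a). For each $b'$, its failure probability is $O(n^2\phi/K_1)$.

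*Property (b).* Suppose that the solution is unique and has positive slack in constraint $j$. By convexity, it is also the unique solution after that constraint is deleted. The latter problem does not involve $b_j$. So, for each $j$ and $b'$, the slack lies in $(0,1/K_1)$ with probability at most $\phi/K_1$.

*Property (c).* Let $\mathcal C_j$ be the set of costs for which (20) with $b'=b$ has a solution with $z_j=0$. This set is preserved by subtracting positive multiples of $a_j$. Hence the costs with $c\in\mathcal C_j$ and $c+a_j/K_1\notin\mathcal C_j$ meet each line parallel to $a_j$ in an interval of length at most $1/K_1$. They have probability at most $\phi/K_1$. If $c+a_j/K_1\in\mathcal C_j$, then $G-z_j/K_1$ attains its minimum at a point with $z_j=0$, and this gives (c).

A union bound shows that some $K_1=O(\nu^3\phi/\delta)$ makes (a)–(c) hold with probability at least $1-\delta/2$. Suppose that they hold, together with Assumption 3.1. Then $x^*=x(b)$ solves (3), and only the bound on $\|A_J^+\|$ remains to be shown.

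Fix $j\in J$ and put $x'=x(b+te_j)$. Let $x^\circ$ be the centre of the ball in (A1). The point $x''=x'+(t/\kappa)(x^\circ-x')$ belongs to $X$, and $\|x''-x'\|\le3t/\kappa\le\kappa/2$. The function $G$ is $2L$-Lipschitz on $X+(\kappa/2)\mathbb B$, so (a) gives

$$\frac{\|x^*-x'\|^2}{K_1}\le G(x^*)-G(x')\le G(x'')-G(x')\le\frac{6Lt}\kappa .$$

Thus $\|x^*-x'\|\le1/(2K_1)$. In the problem for $b+te_j$, every constraint in $J$ therefore has slack less than $1/K_1$ at $x'$. By (b), all these slacks are zero, which means that $A_J(x'-x^*)=te_j$. So $A_J$ has a right inverse whose columns have norm at most $1/t$, and $\|A_J^+\|\le\sqrt k/t$. $\square$

Our second main result concerns the usual SAA of a fixed problem, with no perturbation.

**Theorem 4.3.** *Fix $A,b,c$. Let the scenarios be i.i.d., let Assumption 3.1 hold almost surely, and let the entries of $h$ be $\phi$-diffuse. Then $F$ is differentiable on $X$. Let $\hat x$ solve (1), with active set $J$, and suppose that*

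(i) *$F$ is strongly convex on a neighbourhood of $\hat x$ in $X$;*

(ii) *$-\nabla F(\hat x)=A_J^T\hat\lambda$ for some $\hat\lambda$ with all entries positive, where $J$ may be empty.*

*Then there is a number $K$, independent of $N$, such that (3) is $K$-regular with probability tending to one. On this event (4) holds, with $C$ independent of $N$.*

**Proof.** Theorem 2.5 and Lemma 4.1 give (R1) with probability tending to one. Theorem 2.5 also gives $R_i(x)>0$ almost surely for each $x\in X$. So $F$ is differentiable there, by dominated convergence.

By the law of large numbers and the common Lipschitz bound, $G\to F$ uniformly on $X+(\kappa/2)\mathbb B$ almost surely. Since $\hat x$ is the unique minimizer, any solutions $x^*$ of (3) converge to $\hat x$.

*Condition (R3).* For large $N$, the constraints outside $J$ have slacks bounded away from zero at $x^*$. Choose $g^*\in\partial G(x^*)$ with $-g^*$ normal to $X$ at $x^*$. Then $g^*$ lies in the range of $A_J^T$.

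When finite convex functions converge pointwise on an open convex set, their subgradients at converging points approach the subdifferential of the limit [24, Theorem 24.5]. Hence $g^*\to\nabla F(\hat x)$. It follows that $-g^*=A_J^T\lambda$, where

$$\lambda=\hat\lambda+(A_J^T)^+(\nabla F(\hat x)-g^*)\ge\hat\lambda/2$$

for large $N$. Now $0\le(g^*)^T(\hat x-x^*)=-\sum_{j\in J}\lambda_jz_j(x^*)$, so $J$ is the active set at $x^*$. The subgradient inequality becomes $G(x)-G(x^*)\ge\sum_{j\in J}\lambda_jz_j(x)$. Since $A_J$ is fixed, (R3) follows.

*Condition (R2).* For a function $f$ put $\Delta_f(x,x')=f(x)+f(x')-2f((x+x')/2)$. By (i), there are $\varrho,\vartheta\in(0,1]$ such that $\Delta_F(x,x')\ge\vartheta\|x-x'\|^2$ on $X'=X\cap(\hat x+\varrho\mathbb B)$. The variables $\Delta_{\Phi_i}(x,x')$ are independent, lie in $[0,L\|x-x'\|]$, and have mean $\Delta_F(x,x')$. Chernoff's inequality gives

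$$\mathbb P\Big(\Delta_G(x,x')<\frac\vartheta2\|x-x'\|^2\Big)\le\exp\Big(-\frac{N\vartheta\|x-x'\|}{8L}\Big).$$

Take a net of $X'$ with mesh $N^{-2}$ and at most $(3N^2)^n$ points. Apply the last bound to all pairs of net points at distance at least $K_0\tau/2$. If the constant $K_0$ is large enough, the total failure probability tends to zero.

Moving a pair of points to the net changes $\Delta_G$ by at most $4LN^{-2}\le4L\tau^2$. For $K_0^2\ge64L/\vartheta$ we obtain

$$\Delta_G(x,x')\ge\frac\vartheta{16}\|x-x'\|^2\qquad\text{for all }x,x'\in X'\text{ with }\|x-x'\|\ge K_0\tau .$$

Optimality of $x^*$ gives $G(x)-G(x^*)\ge\Delta_G(x,x^*)$. Once $\|x^*-\hat x\|$ and $K_0\tau$ are at most $\varrho/2$, this proves quadratic growth for $K_0\tau\le\|x-x^*\|\le\varrho/2$. Convexity extends it to all more distant points of $X$, with modulus $\vartheta\varrho/64$. Theorem 3.5 completes the proof. $\square$

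Finally, we show that well-posedness, diffuse right-hand sides and strong convexity are not enough by themselves. Consider

$$X=[0,1],\qquad\Phi(x,\xi)=\min\{y_1+y_2:\ y_1-y_2+x=\xi,\ y\ge0\}=|\xi-x|,\tag{21}$$

with $\xi$ uniform on $[-1,1]$. After halving the objective and the recourse equation, Assumption 3.1 holds with $\kappa=1/2$. Here $F(x)=cx+(1+x^2)/2$. So for $c=0$, every hypothesis of Theorem 4.3 holds except (ii).

**Theorem 4.4.** *Consider the SAA of (21) with $|c|\le\sqrt\tau$, and fix $\gamma\in(0,1)$. With probability tending to one, every piecewise linear path in $\mathcal N(\gamma)$ from a point with gap at least $1$ to a point with gap at most $1/N$ has at least $C^{-1}\sqrt{N/(1+\log N)}$ pieces. Here $C$ depends only on $\gamma$.*

**Proof.** Two properties hold with probability tending to one. First, the empirical distribution function is uniformly within $\sqrt\tau$ of the true one, by the Dvoretzky–Kiefer–Wolfowitz inequality. Second, every subinterval of $[0,1]$ of length $8\tau$ contains a sample, by a union bound over a grid of spacing $4\tau$. We assume both.

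In this example $y_0=(x,1-x)$ and $s_{i1}+s_{i2}=2$, and (9) gives

$$s_{01}=c+s_{02}-1+\frac1N\sum_{i\ge1}s_{i1}.$$

If $\xi_i>x+\sqrt\mu$, then $y_{i1}>\sqrt\mu$, and so $s_{i1}\le\sqrt\mu/\gamma$. The remaining scenarios form a fraction at most $(1+x+\sqrt\mu)/2+\sqrt\tau$ of the sample. For $x\le1/2$ we also have $s_{02}\le2\mu/\gamma$, and therefore

$$\gamma\mu\le xs_{01}\le x\big(x+3\sqrt\tau+2\sqrt\mu/\gamma+2\mu/\gamma\big).$$

It follows that

$$\mu\le C(x^2+\tau)\quad\text{whenever }x\le\gamma^2/8 .\tag{22}$$

For large $N$, (22) forces $x>16\sqrt\tau$ at the start of the path. Also $G'(x)\ge x-3\sqrt\tau$ almost everywhere. At the end of the path, this gives

$$x^2/2-3x\sqrt\tau\le G(x)-G(0)\le1/N\le\tau,$$

and so $x<8\sqrt\tau$. Thus $x$ crosses the interval $[8\sqrt\tau,16\sqrt\tau]$, on which $\mu\le C\tau$ by (22).

Consider a segment in $\mathcal N(\gamma)$ whose endpoints have first-stage values $x'<x$ in this interval. We mark the variables of the first endpoint by primes. If $x-x'\ge24\tau$, some $\xi_i$ lies in the middle third of $[x',x]$. Then $y_{i2}$ and $y'_{i1}$ are both at least $(x-x')/3$. The midpoint of the segment lies in $\mathcal N(\gamma)$, so $y_{i2}s'_{i2}\le2(\mu+\mu')/\gamma$. Since $s'_{i1}+s'_{i2}=2$,

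$$\frac23(x-x')\le y'_{i1}s'_{i1}+y_{i2}s'_{i2}\le\frac{3(\mu+\mu')}\gamma\le C\tau .$$

Each piece of the path thus covers at most $C\tau$ of an interval of length $8\sqrt\tau$, which proves the theorem. $\square$

## 5. Concluding remarks

We have shown that the distance to ill-posedness, used in [7] to control the SAA error, also helps to control the number of Newton steps needed to solve the SAA problem. Together with diffuse data and a nondegenerate first stage, it gives the long-step method an iteration bound that is independent of the number of scenarios. Nondegeneracy holds with high probability after a Gaussian perturbation of the first-stage vectors. Theorem 4.4 shows that it cannot be omitted.

We do not claim that the exponent four in (4) is optimal, and we have not tried to reduce the degree of the polynomial $C$. Our analysis concerns feasible iterates, probability weights and exact arithmetic. Infeasible-start methods, problems without relatively complete recourse, and multistage problems are not covered.
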